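# On the Errors That the Coleman-Conn Method Can Produce

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Byrd showed that the errors $a_k$ of the iterates of the Coleman-Conn method with exact reduced Hessian, and the errors $b_k$ of its intermediate points, satisfy $b_k=O(a_k)$, $a_{k+1}=O(b_k)$ and $b_{k+1}=O(a_kb_k)$. We prove a converse. On one polynomial problem in Hilbert space, every pair of positive null sequences satisfying these estimates occurs, up to bounded factors and finitely many initial terms. If the last estimate holds with $a_k^{1+\epsilon}$ in place of $a_k$, where $0<\epsilon\le1$, then for each $s\ge3$ the pair occurs on a $C^s$ problem in finitely many variables. The number of variables needed in the worst case is $2\log_\rho(s/\epsilon)$, where $\rho^2=\rho+1+\epsilon$, to within an absolute additive constant. We also find the sharp R-order of runs that stall on a given fraction of their iterations; it increases with that fraction. Finally we give a polynomial problem in two variables on which the intermediate points have Q-order one from a residual set of nearby starting points.

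## 1. Introduction

This paper asks how much remains to be said about the local speed of a reduced Hessian method once the estimates of Byrd [1984] are known. The problem to be solved is

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

with $n$ variables and $t<n$ constraints. Let $A(x)$ be the matrix of constraint gradients, let $L=f+\lambda^Tc$, and let $\lambda(x)=-(A^TA)^{-1}A^T\nabla f(x)$. A subscript $k$ denotes evaluation at $x_k$, and the columns of $Z_k$ are an orthonormal basis for the null space of $A_k^T$. The local form of the method of Coleman and Conn [1982] is the following.

**Algorithm 1.**

$$h_k=-Z_kM_k^{-1}Z_k^T\nabla f(x_k),\qquad y_k=x_k+h_k,$$

$$x_{k+1}=y_k-A_k(A_k^TA_k)^{-1}c(y_k).$$

In the *Newton version*, $M_k=Z_k^T\nabla^2L(x_k,\lambda_k)Z_k$. Coleman and Conn [1984] also considered updating $M_k$. When the null space has dimension one, the DFP and BFGS updates both reduce to

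$$M_{k+1}=\frac{Z_k^T[\nabla L(y_k,\lambda_k)-\nabla L(x_k,\lambda_k)]}{Z_k^Th_k}.$$

With $M_0$ exact, we call this the *secant version*. The Newton version is meant unless we say otherwise.

Let $a_k=\|x_k-x_*\|$ and $b_k=\|y_k-x_*\|$ be the Euclidean errors. Coleman and Conn proved two-step superlinear convergence of $\{x_k\}$, and examples of Byrd [1985] and Yuan [1985] rule out a general one-step result for such methods. Byrd [1984, Lemmas 2.1 and 2.2 and equation (2.11)] found that

$$b_k=O(a_k),\qquad a_{k+1}=O(b_k),\qquad b_{k+1}=O(a_kb_k). \tag{1.2}$$

He concluded that $\{y_k\}$ converges Q-superlinearly, and that both sequences have R-order at least $\phi=(1+\sqrt5)/2$. Byrd and Nocedal [1991] later analyzed line search implementations with BFGS updates.

The examples known to us each exhibit one particular kind of behavior. This is true of the two just mentioned, and also of the unconstrained examples of Yuan [1984] and of Liu, Li and Wen [2026], in which variable metric methods with exact line searches have Q-order near or equal to one. For GMRES there is a more complete kind of result: Greenbaum, Pták and Strakoš [1996] showed that every nonincreasing sequence of residual norms is possible, in a dimension equal to the length of the sequence. We seek a result of this kind for Algorithm 1. Since (1.2) is asymptotic, we must prescribe infinitely many errors, and we would like to do so with finitely many variables.

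In Section 2 we show that, in Hilbert space, (1.2) is the only asymptotic restriction on the errors, up to bounded factors. We also show that finitely many variables suffice for a $C^s$ problem if the last estimate holds with a margin $\epsilon>0$ in the exponent of $a_k$. Section 3 shows that the margin cannot be dropped, and that our number of variables is optimal to within an additive constant. Section 4 treats the sharpness of Byrd's conclusions about R-order and Q-superlinear convergence.

## 2. Prescribing the Errors of the Coleman-Conn Method

By a *$C^s$ problem* we mean an instance of (1.1) with the following properties.

**Assumptions**

1. Near $x_*$, $f$ and $c$ have $s$ continuous derivatives, where $s\ge3$.
2. $c(x_*)=0$, $A^TA$ is invertible at $x_*$, and $\nabla L(x_*,\lambda_*)=0$ for some $\lambda_*$.
3. With $H_*=\nabla^2L(x_*,\lambda_*)$, the reduced Hessian $Z_*^TH_*Z_*$ is positive definite and has a bounded inverse.

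The assumptions and the algorithm also make sense in Hilbert space, and (1.2) remains true there for convergent runs. Indeed, with $\Gamma=I-Z_*(Z_*^TH_*Z_*)^{-1}Z_*^TH_*$, Taylor's theorem gives

$$y_k-x_*=\Gamma(x_k-x_*)+O(a_k^2),\qquad x_{k+1}-x_*=Z_*Z_*^T(y_k-x_*)+O(a_kb_k),$$

and $\Gamma Z_*=0$.

We call a pair of positive sequences a *history* if, for some $\gamma\in(0,1)$ and some $C$,

$$b_k\le\gamma a_k,\qquad a_{k+1}\le\gamma b_k,\qquad b_{k+1}\le Ca_kb_k. \tag{2.1}$$

It has *margin* $\epsilon$ if $b_{k+1}=O(a_k^{1+\epsilon}b_k)$. A run *produces* a history if, after finitely many initial terms of the history are discarded, the errors are exactly $a_k$ and $b_k$.

The first lemma shows that the monotonicity in (2.1) costs only bounded factors.

**Lemma 2.1.** Any two positive sequences that tend to zero and satisfy (1.2) agree, up to factors bounded above and away from zero, with a history having $\gamma=1/2$.

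*Proof.* Write $a_0,b_0,a_1,b_1,\dots$ as $e_0,e_1,\dots$. By (1.2), $e_{j+1}=O(e_j)$ and $e_{j+3}/e_j\to0$. Hence $e_j'=\sup_{i\ge0}2^ie_{j+i}$ satisfies $e_j\le e_j'=O(e_j)$ and $e_{j+1}'\le e_j'/2$. The last estimate in (1.2) is unaffected by bounded factors. ■

Now fix a history, put $\eta=(1-\gamma)/4$, and let $\delta>0$ be a small number depending only on $\gamma$. After multiplying both sequences by $C/\delta$ and discarding finitely many terms, we may suppose that

$$a_0\le\delta,\qquad b_{k+1}\le\delta a_kb_k. \tag{2.2}$$

The multiplication can be undone at the end, because Algorithm 1 commutes with a uniform scaling of the variables.

Let $x=(u,z)$, where $u$ is real and $z\in R^{2p}$ with $p\ge2$. We also allow $p=\infty$, meaning $z\in\ell^2$. Let $N$ be the shift $(Nz)^{(i)}=z^{(i+2)}$, with missing components read as zero. Our problem is

$$\text{minimize } \tfrac12u^2-\eta^{-1}u\,c^{(1)}(x)\quad\text{subject to } c(x)=z+uNz=0. \tag{2.3}$$

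It satisfies the assumptions at $x_*=0$, with $\lambda_*=0$ and reduced Hessian 1.

To leading order, an iteration shifts $z$ by two places and multiplies it by minus the step in $u$. The first two components of $z$ control the next two errors, and the other components store later ones. Storing the future of an orbit in the tail of a shift is the device of Rolewicz [1969] for linear operators. When $p$ is finite, we will refill the last two components through the extra constraint evaluation at $y_k$.

For small $x$ put

$$D=I+uN,\qquad m=D^{-1}Nz,\qquad T=(1,-m).$$

Then $A(x)^T=[\,Nz\;\;D\,]$, the vector $T$ spans its null space, and

$$c(x+\tau T)=c(x)-\tau^2Nm. \tag{2.4}$$

Let $g(\tau)=L(x+\tau T,\lambda(x))$. From (2.4) and $\lambda(x)=O(\|x\|)$ we get

$$g'(0)=T^T\nabla f(x)=u-\eta^{-1}c^{(1)}(x),\qquad g''(\tau)=1+O\big((\|x\|+|\tau|)\|m\|\big). \tag{2.5}$$

Here and in the next two lemmas, the implied constants depend only on $\gamma$.

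We will find the whole run at once, as a fixed point. Define

$$r_{k,j}=\Big(\frac4\eta\Big)^j\frac{b_{k+j}}{a_k\cdots a_{k+j-1}}\qquad(j\ge1),$$

and let $S_k$ be the set of points $(u,z)$ such that

$$\eta a_k\le(-1)^ku\le a_k,\qquad |z^{(1)}|\le\eta b_k,\qquad 0\le z^{(2)}\le(1+\eta)b_k,$$

$$\|N^jz\|\le r_{k,j}\quad\text{for all }j\ge1.$$

By (2.2), $r_{k,j}\le(4\delta/\eta)^jb_k$. So for small $\delta$ the set $S_k$ is nonempty, convex and compact, even when $p=\infty$.

For an arbitrary sequence $\{x_k\}$ in $S=\prod S_k$, define

$$\Delta_k=u_{k+1}-u_k,\qquad \tau_k=\frac{T_k^T(x_{k+1}-x_k)}{\|T_k\|^2},\qquad y_k=x_k+\tau_kT_k.$$

Compute $M_k$ from these points by the rule of the chosen version, with $\tau_kT_k$ in place of $h_k$, and put $\mu_k=M_k\|T_k\|^2$. The next lemma estimates these quantities.

**Lemma 2.2.** If $\delta$ is small enough, then on $S$ these quantities are well defined and continuous in the product topology, and

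$$\|z_k\|^2\le(2-\gamma)b_k^2\le\gamma a_k^2,\qquad \eta a_k\le|\Delta_k|\le2a_k, \tag{2.6}$$

$$\tau_k=\Delta_k+O(b_{k+1}),\qquad y_k=(u_{k+1},z_k)+O(b_{k+1}),\qquad \mu_k=1+O(b_k). \tag{2.7}$$

*Proof.* Since $\eta<1/4$,

$$\|z_k\|^2\le\big[\eta^2+(1+\eta)^2+O(\delta^2)\big]b_k^2\le(1+4\eta)b_k^2=(2-\gamma)b_k^2.$$

Also $(2-\gamma)\gamma^2\le\gamma$, and $u_k$ and $u_{k+1}$ have opposite signs. This proves (2.6).

Next, $\|m_k\|\le2r_{k,1}=O(b_{k+1}/a_k)=O(\delta b_k)$, so $\|T_k\|^2=1+O(b_{k+1})$. The first two parts of (2.7) follow from

$$\tau_k=\frac{\Delta_k-m_k^T(z_{k+1}-z_k)}{\|T_k\|^2}.$$

In particular $\tau_k\ne0$ and $\tau_k=O(a_k)$.

By (2.5), $g_k''(\tau)=1+O(b_{k+1})$ for $|\tau|\le|\tau_k|$. In the Newton version, and for $k=0$ in the secant version, $\mu_k=g_k''(0)$. Otherwise

$$\mu_k=\frac{g_{k-1}'(\tau_{k-1})-g_{k-1}'(0)}{\tau_{k-1}}\cdot\frac{\|T_k\|^2}{\|T_{k-1}\|^2}.$$

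In both cases $\mu_k=1+O(b_k)$. Each quantity is a continuous function of at most three consecutive points. ■

Let $\Pi$ be the orthogonal projector onto the range of $N$. It deletes the last two components if $p<\infty$, and it is the identity if $p=\infty$. We now show that the algorithm can be followed exactly, except for a defect caused by those two components.

**Lemma 2.3.** If $\delta$ is small enough, there is a sequence in $S$ such that, for all $k$,

$$\|x_k\|=a_k,\qquad\|y_k\|=b_k,\qquad y_k-x_k=-Z_kM_k^{-1}Z_k^T\nabla f(x_k),$$

$$x_{k+1}=y_k-A_k(A_k^TA_k)^{-1}[c(y_k)-\sigma_k]. \tag{2.8}$$

Here $\sigma_k=0$ if $p=\infty$, and $\|\sigma_k\|\le2r_{k+1,p-1}$ otherwise.

*Proof.* Define a map $\{x_k\}\mapsto\{\hat x_k\}$ on $S$ by

$$\hat u_k=(-1)^k\big(a_k^2-\|z_k\|^2\big)^{1/2}, \tag{2.9}$$

$$\hat z_k^{(1)}=\eta(u_k+\mu_k\tau_k)-u_k(Nz_k)^{(1)}, \tag{2.10}$$

$$\hat z_k^{(2)}=\big(b_k^2-\|y_k\|^2+(z_k^{(2)})^2\big)^{1/2}, \tag{2.11}$$

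$$N\hat z_k=-(\Delta_kI-\tau_k^2D_k^{-1}N)^{-1}D_k\,\Pi z_{k+1}. \tag{2.12}$$

We check that $\hat x_k\in S_k$, taking the four formulas in turn.

By (2.6), the radicand in (2.9) lies between $4\eta a_k^2$ and $a_k^2$, which gives the bounds on $\hat u_k$.

By (2.7), $\hat z_k^{(1)}=\eta u_{k+1}+O(a_kb_k)$. Since $|u_{k+1}|\le\gamma b_k$, its modulus is at most $(\eta\gamma+O(\delta))b_k\le\eta b_k$.

The radicand in (2.11) equals $b_k^2-u_{k+1}^2-(z_k^{(1)})^2+O(\delta b_k^2)$. Since $1-\gamma^2-\eta^2>0$, it lies between $0$ and $(1+\eta)^2b_k^2$.

The operator applied to $\Pi z_{k+1}$ in (2.12) commutes with $N$. So the right side lies in the range of $N$, and (2.12) determines the remaining components of $\hat z_k$. The norm of this operator is at most $(1+O(\delta))/|\Delta_k|\le2/(\eta a_k)$. Therefore

$$\|N^j\hat z_k\|\le\frac2{\eta a_k}\|N^{j-1}z_{k+1}\|\le r_{k,j},$$

where we use $\|z_{k+1}\|\le2b_{k+1}$ for $j=1$ and the definition of $S_{k+1}$ for $j\ge2$.

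A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point [Tychonoff 1935]. Take a fixed point of our map. Equations (2.9) and (2.11) give the two norms. Equation (2.10) says that $c^{(1)}(x_k)=\eta(u_k+\mu_k\tau_k)$. By (2.5) this is $\mu_k\tau_k=-T_k^T\nabla f(x_k)$, so $\tau_kT_k$ is the step $h_k$ of Algorithm 1.

Finally, (2.12) says that $\Delta_kNz_k-\tau_k^2Nm_k=-D_k\Pi z_{k+1}$. Using (2.4), $A_k^TT_k=0$ and $c(x_k)=D_kz_k$, we obtain

$$A_k^T(x_{k+1}-y_k)+c(y_k)=\Delta_kNz_k+D_kz_{k+1}-\tau_k^2Nm_k=D_k(I-\Pi)z_{k+1}.$$

Call the last vector $\sigma_k$. By the definition of $\tau_k$, the vector $x_{k+1}-y_k$ is orthogonal to $T_k$, so it lies in the range of $A_k$. This gives (2.8). For finite $p$, the bound on $\sigma_k$ follows from $\|(I-\Pi)z\|=\|N^{p-1}z\|$. ■

We can now prove the converse of Byrd's estimates. From here on, $\rho=(1+\sqrt{5+4\epsilon})/2$ is the positive root of $\rho^2=\rho+1+\epsilon$.

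**Theorem 2.4.** For any history, and for either version of Algorithm 1, the following hold.

(a) The history is produced on a problem in Hilbert space with a cubic objective and quadratic constraints. The problem depends only on $\gamma$ and $C$.

(b) There is an index $k_0$ such that, for every $p\ge2$, the $p$ pairs of the history starting at $k_0$ are the first errors of a run on such a polynomial problem in $2p+1$ variables.

(c) If the history has margin $\epsilon\in(0,1]$ and $s\ge3$ is an integer, then it is produced on a $C^s$ problem with $t=n-1$ and

$$n\le2\log_\rho(s/\epsilon)+9.$$

*Proof.* Part (a) is Lemma 2.3 with $p=\infty$.

For (b), replace $b_k$ by zero for $k\ge p$. For those $k$, replace $S_k$ by the single point $((-1)^ka_k,0)$, and let the map leave that point fixed. The proofs of Lemmas 2.2 and 2.3 are unchanged for $k<p$. Now $r_{k+1,p-1}=0$, so $\sigma_k=0$.

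For (c), take $p=3+\lceil\log_\rho(s/\epsilon)\rceil$, so that $n=2p+1$ obeys the stated bound. Implied constants may now depend on $p$ and on the history. The margin gives $b_{k+2}=O(b_k^{1+\epsilon}b_{k+1})$. Starting from $j=0,1$, induction then gives $b_{k+j}=O(b_k^{\rho^{j-1}})$ for each fixed $j$. Using the margin again,

$$\|\sigma_k\|=O\Big(\frac{b_{k+p}}{a_{k+1}\cdots a_{k+p-1}}\Big)=O\big(b_{k+1}a_{k+p-1}^\epsilon\big)=O\big(b_{k+1}b_k^{\epsilon\rho^{p-3}}\big)=o(b_k^s).$$

Let $\chi$ be a $C^\infty$ function that equals 1 near 1 and has support in $(\gamma^{1/2},\gamma^{-1/2})$. Keep the objective of (2.3), and replace the constraint function by

$$\tilde c(x)=c(x)-\sum_k\chi(\|x\|/b_k)\,\sigma_k.$$

By (2.1), the terms of the sum have disjoint supports. For $j\le s$, the derivatives of order $j$ of the $k$th term are $O(\|\sigma_k\|b_k^{-j})$, so those of the sum are $o(\|x\|^{s-j})$. Thus $\tilde c$ is $C^s$, and its derivatives through order $s$ agree with those of $c$ at the origin. The assumptions therefore hold.

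Near each $x_k$ we have $\tilde c=c$, and near $y_k$ we have $\tilde c=c-\sigma_k$. No derivative used by the algorithm has changed, and (2.8) is exactly its formula for $x_{k+1}$. ■

By Lemma 2.1, the single problem (2.3) with $p=\infty$ and $\gamma=1/2$ exhibits every pair of positive null sequences satisfying (1.2), up to bounded factors and initial terms. So any property of the errors that is insensitive to these changes, and that holds for all convergent runs in Hilbert space, already follows from (1.2).

## 3. A Lower Bound on the Number of Variables

We would like to know whether the margin and the growing dimension in Theorem 2.4(c) are needed. They are, because over a limited number of iterations a run can be imitated by rational functions of its starting point. Any $n+1$ such functions satisfy a polynomial equation, which forces a linear relation among the logarithms of the errors. This last step is standard in the theory of valuations and logarithmic limit sets [Abhyankar 1956, Bergman 1971]. The work lies in showing that the imitation lasts long enough.

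Take a $C^s$ problem in $R^n$ with $x_*=0$. Write the Newton version as $y_k=Y(x_k)$, $x_{k+1}=V(x_k,y_k)$, where

$$Y(x)=x-(PHP+I-P)^{-1}P\nabla f(x),\qquad V(x,y)=y-A(A^TA)^{-1}c(y).$$

Here $A$, $P=I-A(A^TA)^{-1}A^T$ and $H=\nabla^2L(x,\lambda(x))$ are evaluated at $x$.

Let $\bar Y$ and $\bar V$ be the corresponding maps for the Taylor polynomials of degree $s$ of $f$ and $c$. They are rational and regular at the origin. The replacement changes $A$, $P$, $\nabla f$ and $\lambda$ by $O(\|x\|^{s-1})$, and it changes $H$ by $O(\|x\|^{s-2})$. Since $P\nabla f=O(\|x\|)$,

$$Y-\bar Y=O(\|x\|^{s-1}),\qquad V-\bar V=O(\|x\|^{s-1}\|y\|+\|y\|^s). \tag{3.1}$$

Put $\bar W(x,y)=\bar Y(\bar V(x,y))$. Both $\bar V$ and $\bar W$ vanish when $y=0$, and $\partial_y\bar W(0,0)=\Gamma Z_*Z_*^T=0$. Hence

$$\partial_x\bar V,\ \partial_x\bar W=O(\|y\|),\qquad\partial_y\bar V=O(1),\qquad\partial_y\bar W=O(\|x\|+\|y\|). \tag{3.2}$$

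These bounds will show that relative perturbations grow only to the extent that (1.2) fails to be tight.

**Lemma 3.1.** Consider a convergent run with positive errors on a $C^s$ problem in $R^n$. Suppose that along some infinite set of indices $k$,

$$\frac{\log a_{k+j}}{\log a_k}\to\alpha_j,\qquad\frac{\log b_{k+j}}{\log a_k}\to\beta_j\qquad(0\le j\le J),$$

where the limits are finite. Put $\kappa_j=(\alpha_{j+1}-\beta_j)+(\beta_{j+1}-\alpha_j-\beta_j)$, and suppose that

$$\beta_0\le\tfrac53,\qquad\beta_j\ge\tfrac32\alpha_j\ \ (0\le j\le J),\qquad\sum_{j<J}\kappa_j<\frac s9. \tag{3.3}$$

Then any $n+1$ of the numbers $\alpha_0,\beta_0,\dots,\alpha_J,\beta_J$ are linearly dependent over the rationals.

*Proof.* Along the given indices, say that a quantity has *exponent* $q$ if its norm is $a_k^{q+o(1)}$, and *exponent at least* $q$ if its norm is at most $a_k^{q-o(1)}$. By (1.2), $\alpha_j\ge1$ and both parts of $\kappa_j$ are nonnegative. Let $\theta_j=s/9-\sum_{i<j}\kappa_i$, so that $0<\theta_j\le s/9$. Define

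$$\bar x_0=x_k,\qquad\bar y_j=\bar Y(\bar x_j),\qquad\bar x_{j+1}=\bar V(\bar x_j,\bar y_j).$$

We claim that $x_{k+j}-\bar x_j$ has exponent at least $\alpha_j+\theta_j$, and that $y_{k+j}-\bar y_j$ has exponent at least $\beta_j+\theta_j$. For $j=0$ this follows from (3.1), since $s-1\ge5/3+s/9$.

Assume the claim for some $j<J$. By (3.1), $V-\bar V$ at $(x_{k+j},y_{k+j})$ has exponent at least

$$(s-1)\alpha_j+\beta_j\ge\alpha_j+\beta_j+\theta_j,$$

and $Y-\bar Y$ at $x_{k+j+1}$ has exponent at least

$$(s-1)\beta_j\ge\alpha_j+\beta_j+(\tfrac32s-4)\alpha_j\ge\alpha_j+\beta_j+\theta_j.$$

So $x_{k+j+1}$ and $y_{k+j+1}$ equal the values of $\bar V$ and $\bar W$ at $(x_{k+j},y_{k+j})$, up to terms of exponent at least $\alpha_j+\beta_j+\theta_j$.

On the segment from this point to $(\bar x_j,\bar y_j)$, the two arguments have exponents at least $\alpha_j$ and $\beta_j$. By (3.2), $x_{k+j+1}-\bar x_{j+1}$ therefore has exponent at least

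$$\beta_j+\theta_j\ge\alpha_{j+1}+\theta_{j+1},$$

and $y_{k+j+1}-\bar y_{j+1}$ has exponent at least

$$\alpha_j+\beta_j+\theta_j\ge\beta_{j+1}+\theta_{j+1}.$$

This proves the claim.

Since $\theta_j>0$, the quantities $\|\bar x_j\|^2$ and $\|\bar y_j\|^2$ have exponents $2\alpha_j$ and $2\beta_j$. They are fixed rational functions of $x_k\in R^n$, so any $n+1$ of them satisfy a nontrivial polynomial equation with constant coefficients. If their exponents were linearly independent over the rationals, the monomials in this equation would have distinct exponents. The monomial of least exponent would then exceed the sum of the others in modulus for large $k$, which is impossible. ■

It remains to build histories that violate this conclusion.

**Theorem 3.2.** The following hold for the Newton version of Algorithm 1.

(a) For each integer $s\ge3$ and each $\epsilon\in(0,1]$, some history with margin $\epsilon$ is produced on no $C^s$ problem with

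$$n\le2\log_\rho(s/\epsilon)-12.$$

(b) For each $\epsilon\in(0,1]$, some history with margin $\epsilon$ is produced on no finite dimensional $C^\infty$ problem.

(c) Some history is produced on no finite dimensional $C^3$ problem.

All three statements remain true if the logarithms of the errors need only match those of the history up to factors tending to one.

*Proof.* Let $J=\lfloor\log_\rho(s/\epsilon)\rfloor-6$. Part (a) is vacuous if $J<0$, so let $J\ge0$. Put

$$\alpha_0=1,\qquad\beta_0=\tfrac85,\qquad\alpha_{j+1}=\beta_j,\qquad\beta_{j+1}=\beta_j+(1+\epsilon)\alpha_j.$$

The map $r\mapsto1+(1+\epsilon)/r$ takes the interval $(3/2,\,2+2\epsilon)$ into itself, so $\beta_j>\frac32\alpha_j$. Since $8/5<\phi<\rho$, we have $\alpha_j\le\rho^j$, and hence

$$\sum_{j<J}\kappa_j=\epsilon\sum_{j<J}\alpha_j\le\frac{\epsilon\rho^J}{\rho-1}\le s\phi^{-5}<\frac s9.$$

Thus (3.3) holds strictly.

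Now repeat the recursion, adding a small positive number to each of $\beta_0,\alpha_1,\beta_1,\dots,\beta_J$ as it is defined. By avoiding countably many values at each step, we make all $2J+2$ numbers linearly independent over the rationals while keeping (3.3).

Call the pairs $(\zeta^{\alpha_j},\zeta^{\beta_j})$, $0\le j\le J$, a *block* with base $\zeta$. For small $\zeta$ a block satisfies (2.1) with $\gamma=1/2$, and also $b_{k+1}\le a_k^{1+\epsilon}b_k$. Join infinitely many such blocks, choosing each base smaller than $a^2b/2$, where $(a,b)$ is the last pair of the preceding block. The result is a history with margin $\epsilon$.

If a run matches this history, even in the logarithmic sense, then Lemma 3.1 applies at the first indices of the blocks. It gives

$$n\ge2J+2>2\log_\rho(s/\epsilon)-12,$$

which proves (a).

For (b), use the blocks belonging to all sufficiently large $s$, each infinitely often. For (c), take $s=3$ and use in the same way the blocks belonging to $\epsilon=1/i$ for all large integers $i$. In both cases $J$ is unbounded. ■

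Theorems 2.4(c) and 3.2(a) show that the number of variables needed to produce all histories with margin $\epsilon$ on $C^s$ problems lies between $2\log_\rho(s/\epsilon)-12$ and $2\log_\rho(s/\epsilon)+9$.

## 4. Related Results on Orders of Convergence

Byrd [1984] remarked that a method which is only two-step superlinear need not be slower for that reason. For Algorithm 1, frequent failures of one-step convergence actually raise the guaranteed order, and Theorem 2.4 lets us say by exactly how much.

Call $K$ a *set of stalls* of a run if $a_{k+1}/a_k$ is bounded away from zero for $k\in K$. Thus $\{x_k\}$ is Q-superlinear exactly when every set of stalls is finite. Let $\nu_k$ be the number of elements of $K$ not exceeding $k$. For the sequences considered here, the R-order of Ortega and Rheinboldt [1970] equals $\liminf|\log a_k|^{1/k}$.

**Theorem 4.1.** Let $K$ be a set of stalls of a convergent run with positive errors on a $C^3$ problem. Then there is a constant $C_0>0$ such that, for large $k$,

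$$|\log a_k|\ge C_0\,3^{\nu_k}\phi^{k-2\nu_k}. \tag{4.1}$$

If $\nu_k/k\to d$, then $d\le1/2$ and the R-order is at least $3^d\phi^{1-2d}$. For every $d\in[0,1/2]$ this order is attained in Hilbert space. For every integer $s\ge3$ it is approached arbitrarily closely on finite dimensional $C^s$ problems.

*Proof.* Now let $\alpha_k=-\log a_k$, $\beta_k=-\log b_k$ and $\psi_k=\phi\beta_k+\alpha_k$. Up to bounded additive terms, (1.2) says that

$$\beta_k\ge\alpha_k,\qquad\alpha_{k+1}\ge\beta_k,\qquad\beta_{k+1}\ge\alpha_k+\beta_k.$$

Hence $\psi_k\ge\phi\psi_{k-1}-O(1)$ for all $k$. If $k\in K$, then also $\alpha_k\ge\beta_k-O(1)$. So, again up to bounded terms,

$$\psi_k\ge\phi^2\beta_k\ge\phi^2(2\beta_{k-2}+\alpha_{k-2})=3\psi_{k-2}+(2-\phi)(\beta_{k-2}-\alpha_{k-2})\ge3\psi_{k-2}. \tag{4.2}$$

Subtracting a large constant from $\psi_k$ removes the bounded terms from both recurrences, and leaves $\psi_k$ positive for large $k$.

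Since $a_{k+2}=O(a_k^2)$, the set $K$ contains only finitely many pairs of consecutive integers. In particular $d\le1/2$. Descend from $k$ by two steps at each index in $K$, and by one step at every other index. This bounds $\psi_k$ below by a positive multiple of $3^{\nu_k}\phi^{k-2\nu_k}$. Since $\alpha_{k+1}\ge\phi^{-2}\psi_k-O(1)$, (4.1) follows.

For sharpness, let $K$ consist of the first $\lfloor2di\rfloor$ of the numbers $i^2,i^2+2,i^2+4,\dots$, for each $i\ge2$. It has density $d$ and no consecutive elements. For $\epsilon\in[0,1]$ define $\alpha_0=\beta_0=1$ and

$$\beta_{k+1}=\beta_k+(1+\epsilon)\alpha_k,\qquad\alpha_{k+1}=\begin{cases}\beta_{k+1}&\text{if }k+1\in K,\\ \beta_k&\text{otherwise.}\end{cases}$$

The sequences $e^{-\alpha_k}$ and $e^{-\beta_k}$ satisfy (1.2) with margin $\epsilon$, and $\alpha_{k+1}=\alpha_k$ for $k\in K$.

Let $\epsilon=0$. Then $\psi_k=\phi\psi_{k-1}$ for $k\notin K$. For $k\in K$ the first two inequalities in (4.2) are equalities. So $\psi_k=3\psi_{k-2}$ if $k-2\in K$, and $3\psi_{k-2}\le\psi_k\le4\psi_{k-2}$ otherwise. The latter case arises only $O(\sqrt k)$ times up to $k$. Hence $\psi_k^{1/k}\to3^d\phi^{1-2d}$.

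A positive $\epsilon$ multiplies $\alpha_k$ and $\beta_k$ by at most $(1+\epsilon)^k$. Lemma 2.1 and parts (a) and (c) of Theorem 2.4 now supply the required runs. ■

The bound rises from $\phi$ at $d=0$ to $\sqrt3$ at $d=1/2$. In particular, Byrd's R-order cannot be increased in general. Also, since $3>\phi^2$, any run as slow as his theorem allows, in the sense that $|\log a_k|=O(\phi^k)$, is one-step superlinear in $x_k$.

The estimates (1.2) do not give a Q-order greater than one, because $a_k$ may be far larger than $b_k$. In view of Theorem 3.2, one might hope to recover such an order for very smooth problems with few variables. Our last result shows that this fails already for

$$\text{minimize }\tfrac12u^2-uz\quad\text{subject to } z\,(1-u^2+\tfrac12z)=0, \tag{4.3}$$

where $u$ and $z$ are real. This problem satisfies the assumptions at $x_*=0$. A set is *residual* if it contains a countable intersection of dense open sets.

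**Theorem 4.2.** There is a disc $\Omega$ about the origin, from which Algorithm 1 converges on (4.3), with the following property. Let $\omega$ be any positive function with $\omega(b)\to0$ as $b\to0$. Then for a residual set of $x_0\in\Omega$ the errors are all positive, and

$$b_{k+1}>\omega(b_k)\,b_k\quad\text{for infinitely many }k. \tag{4.4}$$

In particular, for a residual set of starting points neither $\{y_k\}$ nor $\{x_k\}$ has Q-order greater than one.

*Proof.* The maps from $x=(u,z)$ to $Y(x)$ and to the next iterate $x_+$ are analytic near the origin. If $z=0$, then $Z=(1,0)^T$, $M=1$ and $h=(-u,0)$, so $Y(x)=x_+=0$. The linear parts of the two maps are $(z,z)$ and $(z,0)$. Thus

$$Y(x)=z\hat Y(x),\qquad u_+=zU(x),\qquad z_+=zG(x),$$

with $\hat Y$, $U$ and $G$ analytic, $\hat Y(0)=(1,1)$ and $U(0)=1$.

The constraint gradient is $(-2uz,\,1-u^2+z)$. Expanding $z_+$ to first order in $z$ gives

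$$G(u,0)=\hat Y^{(2)}(u,0)\Big(1-\frac1{1-u^2}\Big)=-u^2+O(u^3).$$

When $u=0$ we have $Y(x)=(O(z),z)$, so

$$z_+=z-\frac{z+z^2/2}{1+z}+O(z^3)=\tfrac12z^2+O(z^3).$$

Therefore $G=G_1z+G_2u^2$, with $G_1$ and $G_2$ analytic, $G_1(0)=1/2$ and $G_2(0)=-1$. In terms of $w(x)=(z,u^2)^T$,

$$w(x_+)=z\,R(x)\,w(x),\qquad R=\begin{bmatrix}G_1&G_2\\U^2&0\end{bmatrix},\qquad R_*=R(0)=\begin{bmatrix}\frac12&-1\\1&0\end{bmatrix}.$$

The matrix $R_*$ is similar to a rotation through an angle $\vartheta$ with $2\cos\vartheta=1/2$. Since $1/2$ is not an algebraic integer, $\vartheta/\pi$ is irrational. Iterating, we have

$$w(x_k)=z_0\cdots z_{k-1}\,R_*^k\,Q_k(x_0)\,w(x_0), \tag{4.5}$$

where $Q_k=R_*^{-k}R(x_{k-1})\cdots R(x_0)$. The positive and negative powers of $R_*$ are bounded, so $Q_{k+1}=(I+O(\|x_k\|))Q_k$.

The iteration has a nilpotent derivative at the origin, so $\|x_k\|=O(2^{-k}\|x_0\|)$ on a small complex ball. On that ball $Q_k$ converges uniformly to an analytic limit $Q_\infty$, and $Q_k=I+O(\|x_0\|)$ for $k\le\infty$. Take $\Omega$ inside the ball, and so small that $\hat Y$, $U$ and $G_2$ do not vanish along runs from $\Omega$.

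Put $\xi_k=Q_kw$ for $k\le\infty$. As $x_0$ tends to zero along the two axes, the direction of $\xi_k$ tends to the two coordinate directions. By analyticity, no nonzero linear functional annihilates $\xi_k$ on an open subset of $\Omega$. By (4.5) and induction, each set $\{x_0:z_k\ne0\}$ is therefore open and dense.

Fix $j$ and an open disc $B\subset\Omega$. Shrink $B$ so that $z_0\cdots z_j\ne0$ on it, and choose two points of $B$ at which the values of $\xi_\infty$ are linearly independent. The first rows of the matrices $R_*^k$ have norms bounded above and away from zero, and their directions are dense in the circle. Since $\xi_k\to\xi_\infty$, for some $k$ the first component of $R_*^k\xi_k$ has opposite signs at the two points. By (4.5), $z_k$ then vanishes for some starting point $\hat x\in B$.

Let $k$ now be the first index at which $z_k=0$ for the run from $\hat x$. Then $k>j$ and $u_k=z_{k-1}U(x_{k-1})\ne0$. As $x_0\to\hat x$ through points with $z_k\ne0$, we have $b_k\to0$, while

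$$\frac{b_{k+1}}{b_k}=\big|G_1(x_k)z_k+G_2(x_k)u_k^2\big|\,\frac{\|\hat Y(x_{k+1})\|}{\|\hat Y(x_k)\|}$$

has a positive limit. So the inequality in (4.4) holds at this $k>j$ on a nonempty open subset of $B$.

For each $j$, the inequality therefore holds at some $k>j$ on a dense open subset of $\Omega$. Intersecting these sets and the sets $\{z_k\ne0\}$ proves the first assertion. For the second, take $\omega(b)=1/|\log b|$ for small $b$, and note that $a_{k+1}/b_k\to1/\sqrt2$. ■

We have not treated Byrd's modified successive quadratic programming algorithm, or the multiplier methods that he compares with it, and the lower bound of Section 3 is proved only for the Newton version. We do not know which estimates play the part of (1.2) for those methods, or for the quasi-Newton form of Algorithm 1 when $n-t>1$.
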